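\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Optimal landscape modification on expanders]{Optimal monotone landscape modification for the low-temperature Potts model on strong expanders: the exponent $N/\Delta^3$}
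\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Landscape modification runs the Metropolis-Hastings algorithm on a monotone function of the energy. On the complete graph this can remove a free energy barrier. We determine how much of the gain survives when the energy is no longer a function of the magnetization. Consider the ferromagnetic Potts model with $q\geq 3$ colours and couplings $1/\Delta$, at a fixed temperature below the mean-field critical one, on a $\Delta$-regular graph with $N$ vertices whose nontrivial normalized eigenvalues are bounded in modulus by a small constant. Among all monotone transformations whose stationary law is within total variation distance $1/2$ of the Gibbs distribution, the least mixing time of the single-site chain is $\exp(\Theta(N/\Delta^3))$, up to polynomial factors. Polynomial mixing is therefore attainable exactly when $\Delta=\Omega((N/\log N)^{1/3})$. Concave transformations need time $\exp(\Omega(N))$ on all of these graphs. The lower bound comes from a range of values of the order parameter, of order $1/\Delta$, that is unlikely under every cap on the energy.
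\end{abstract}

\maketitle

\section{Introduction}

A Metropolis-Hastings (MH) chain with Hamiltonian $\mcH$ can be accelerated by running it on $F(\mcH)$ for an increasing function $F$. This preserves the order of the energies and changes the heights of the barriers. \citet{C20} takes $F$ to be linear below a threshold and concave above it, and calls the method landscape modification. For the Curie-Weiss model in a field, he shows that suitable parameters leave the free energy with a single well, so that the mean crossover time becomes subexponential.

That argument uses the complete graph, where the energy is a function of the magnetization and so $F$ acts directly on the order parameter. It is natural to expect the same on good expanders. There the energy per site is uniformly close to its mean-field value, and there are no cheap interfaces.

We test this expectation on the Potts model, the standard example of a first-order transition, and optimize over all monotone $F$. A barrier always remains, and its order depends only on the size and the degree of the graph. The following results hold for $q\geq3$ colours, on every $\Delta$-regular graph with $N$ vertices and small enough nontrivial normalized eigenvalues. The statements on mixing are at a fixed low temperature.

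\begin{enumerate}
\item \textbf{A barrier that no monotone transformation removes.} Under every cap on the energy, the lead of the most frequent colour avoids an interval of length of order $1/\Delta$, except with probability $N^{\mathcal O(1)}e^{-\Omega(N/\Delta^3)}$. In Section \ref{sec:lower} we deduce the lower bound $N^{-\mathcal O(1)}e^{\Omega(N/\Delta^3)}$ on the mixing time, for every monotone $F$ whose stationary law is close to the Gibbs distribution. If $F$ is also concave, the bound is $e^{\Omega(N)}$.

\item \textbf{A transformation that attains the exponent.} In Section \ref{sec:upper} we construct an increasing $F$ that keeps the landscape below a threshold and mixes in time $N^{\mathcal O(1)}e^{\mathcal O(N/\Delta^3)}$ from the worst initial state. Hence the method can give polynomial mixing exactly for $\Delta=\Omega((N/\log N)^{1/3})$.

\item \textbf{A method for non-concave transformations.} Our weight $e^{-F(\mcH)}$ is not a mixture of Gibbs weights, and the chain does not project onto the magnetization. We use a log-Sobolev inequality to show that any bottleneck set has probability bounded below under some member of a finite-dimensional family of measures. We then move it through this family along a gradient flow.
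\end{enumerate}

The jump of the order parameter in the first item was predicted for random regular graphs by \citet{Z19}, using the cavity method. We are not aware of an earlier rigorous bound on its effect on mixing. Related work is discussed in Section \ref{subsec:connection}.

\subsection{Notations}

We write $x_+=\max\{x,0\}$, $|\cdot|$ for the Euclidean norm, and $P(u)$ for the mean of $u$ under a probability measure $P$. Positive constants $c,C$ may change from line to line. They depend only on $q$, the target temperature and parameters declared fixed, and never on the graph. The symbol $o(1)$ denotes a quantity that tends to zero with the spectral parameter $\lambda$ in \eqref{eq:lambda}, uniformly over graphs. Throughout, $\lambda$ is assumed to be small enough.

\section{The Potts model with landscape modification}

Fix $q\geq 3$. Let $\mcG$ be a simple $\Delta$-regular graph on $N$ vertices with adjacency matrix $\mathsf A$, let $J$ be the all-ones matrix, and put
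\begin{equation}\label{eq:lambda}
W:=\mathsf A/\Delta-J/N,\qquad \lambda:=\|W\|_{2\to2}.
\end{equation}
Since $\operatorname{tr}W=-1$ and $\operatorname{tr}W^2=N/\Delta-1$, we have $1/N\leq\lambda$ and $1/\Delta\leq\lambda^2+\lambda$. In particular $1/N$ and $1/\Delta$ are $o(1)$. For $\sigma\in\{1,\dots,q\}^N$ let
$$\mcH(\sigma):=-\frac1\Delta\,\#\{\text{edges }ij:\ \sigma_i=\sigma_j\}.$$
The target is the Gibbs distribution $\pi_*\propto e^{-\beta_*\mcH}$ for a fixed
$$\beta_*>\beta_c:=\frac{2(q-1)\log(q-1)}{q-2}.$$

\begin{definition}[MH with a monotone landscape modification]
For a non-decreasing $F:\R\to\R$, let $\pi^F\propto e^{-F(\mcH)}$. At rate one, the chain proposes to give a uniformly chosen vertex a uniformly chosen colour. It accepts the move $\sigma\to\sigma'$ with probability $\min\{1,\pi^F(\sigma')/\pi^F(\sigma)\}$. We write $\tmix(F)$ for its worst-case total variation mixing time at distance $1/4$.
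\end{definition}

The function $F$ may depend on $\mcG$ in any way. The transformations of \citet{C20} have $F'(u)=1/(f((u-u_0)_+)+\epsilon)$ with $f$ non-decreasing. They are concave, as are those of \citet{Cat98}.

Let $\V:=\{z\in\R^q:\sum_az_a=0\}$. Let $s_i\in\V$ be the indicator vector of $\sigma_i$ minus $(1/q,\dots,1/q)$, and let $m:=N^{-1}\sum_is_i$ be the magnetization. It takes at most $N^q$ values, all in the simplex
$$\mcS:=\{z\in\V:\ p_a:=z_a+1/q\geq0\text{ for all }a\}.$$
With $W$ acting coordinatewise on $\V^N$,
\begin{equation}\label{eq:X}
X:=-\mcH-\frac N{2q}=\frac N2|m|^2+Y,\qquad Y:=\frac12\ip{s}{Ws},\qquad |Y|\leq\frac{\lambda N}2 .
\end{equation}
The \emph{lead} $D(z)$ is the largest coordinate of $z$ minus the second largest. Let $\omega$ be the unit vector in the direction $(q-1,-1,\dots,-1)$. An \emph{axis point} is a coordinate permutation of $t\omega$ with $t\geq0$. The uniform distribution on configurations is denoted by $\mP$.

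We use the following facts from \citet[Section 2]{EW90}. Let $I_0(z):=\sum_ap_a\log(qp_a)$. For $\beta_*>\beta_c$, the maximizers of $\beta_*|z|^2/2-I_0(z)$ on $\mcS$ are the $q$ permutations of an interior point $t^\circ\omega$ with $t^\circ>0$. They are nondegenerate, and $t^\circ$ is the largest critical point along the axis.

\subsection{Main results}

\begin{theorem}[The optimal landscape modification]\label{thm:main}
Fix $q\geq3$ and $\beta_*>\beta_c$. There are $\lambda_0,c,C>0$ such that the following hold for every $\Delta$-regular graph on $N$ vertices with $\lambda\leq\lambda_0$.
\begin{enumerate}
\item\label{it:lower} Every non-decreasing $F$ with $\|\pi^F-\pi_*\|_{TV}\leq1/2$ satisfies
$$\tmix(F)\geq N^{-C}\exp(cN/\Delta^3).$$
\item\label{it:concave} If such an $F$ is also concave, then $\tmix(F)\geq e^{cN}$.
\item\label{it:upper} There is a strictly increasing $F$, affine with slope $\beta_*$ below a threshold, such that $\|\pi^F-\pi_*\|_{TV}\leq1/N$ and
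$$\tmix(F)\leq N^{C}\exp(CN/\Delta^3).$$
\end{enumerate}
\end{theorem}

Item \eqref{it:lower} follows from a statement in which neither the dynamics nor the temperature appears.

\begin{theorem}[A forbidden range of the order parameter]\label{thm:gap}
Fix $q\geq3$. There are $\lambda_0,\delta,c,C>0$ such that, if $\lambda\leq\lambda_0$, then for every $u\geq\min\mcH$,
$$\mP\left(\frac\delta\Delta\leq D(m)\leq\frac{2\delta}\Delta\ \Big|\ \mcH\leq u\right)\leq N^C\exp(-cN/\Delta^3).$$
\end{theorem}

A uniformly random $\Delta$-regular graph with $3\leq\Delta\leq N/2$ has $\lambda=\mathcal O(\Delta^{-1/2})$ with probability tending to one \citep{CGJ18,TY19}. Theorem \ref{thm:main} therefore gives the following.

\begin{corollary}[The degree threshold]
Fix $q\geq3$ and $\beta_*>\beta_c$. Along any sequence of regular graphs with $\lambda\leq\lambda_0$, the least mixing time among the transformations in item \eqref{it:lower} is polynomially bounded if and only if $\Delta=\Omega((N/\log N)^{1/3})$. The spectral assumption holds with high probability for random $\Delta$-regular graphs with $\Delta_0(q,\beta_*)\leq\Delta\leq N/2$.
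\end{corollary}

The exponent has a simple heuristic explanation. Fix the energy and let $m=t\omega$ grow from zero. By \eqref{eq:X}, $Y$ must fall by $Nt^2/2$. As $Y$ has variance of order $N/\Delta$, the entropy per site changes by about
$$\alpha t^2+c\,t^3-C\Delta\,t^4,$$
where $\alpha$ depends on the energy. The cubic term is present because $q\geq3$. As $\alpha$ increases, the maximizer jumps from $0$ to a value of order $1/\Delta$, across a barrier of order $\Delta^{-3}$. A function of the energy cannot change a barrier that lies within one energy level.

\begin{rk}[Scope]
The lower bounds concern time-homogeneous chains and monotone $F$. Item \eqref{it:upper} is an existence statement: $F$ is defined through partition functions of $\mcG$, and we do not analyze the cost of computing it. Small degrees and $\beta_*\leq\beta_c$ are not covered.
\end{rk}

\subsection{Connections with earlier work}\label{subsec:connection}

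\subsubsection{Landscape modification and generalized ensembles}
\citet{C22} studies concave modifications of spin systems at temperatures that vanish as the system grows. Non-concave reweighting of the energy underlies the multicanonical method \citep{BN92}, the $1/k$ ensemble \citep{HS95} and the generalized canonical ensemble \citep{CETT05}. Our $F$ is a flat-histogram weight in this tradition. On lattices, \citet{NH03} attribute the remaining slowdown of such methods to droplets. The barrier found here involves no interface.

\subsubsection{Tempering}
\citet{BR16} prove that tempering is slow for the mean-field three-state Potts model, and repair it with weights that depend on the colour counts. \citet{R26} analyzes parallel tempering with a modified family of measures for the mean-field Potts model. Both treat the Potts model on the complete graph.

\subsubsection{Spin systems on expanders}
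Metastability of the unmodified Potts dynamics on random regular graphs is proved by \citet{CO23}. For large $q$, efficient algorithms of a different kind exist on these graphs \citep{HJP23}, so our lower bound limits a method and is not a hardness result. Separating the top eigenvector from a remainder of small norm follows \citet{KLR22} and \citet{BBD23}. Our log-Sobolev inequality is obtained by the argument of \citet{BB19}.

\section{A family of reference measures}

We replace the mean-field term in \eqref{eq:X} by an external field. For $\beta\geq0$, $h\in\V$ and $z\in\mcS$, define
\begin{gather*}
P_{\beta,h}(\sigma):=\mP(\sigma)\exp\big(\beta Y+N\ip hm-N\psi(\beta,h)\big),\\
I_\beta(z):=\sup_{h\in\V}\{\ip hz-\psi(\beta,h)\},\qquad U_\beta(z):=\frac\beta2|z|^2-I_\beta(z),
\end{gather*}
where $\psi$ is the normalization. Put $\Lambda(h):=\psi(0,h)=\log(q^{-1}\sum_ae^{h_a})$. The definition of $I_0$ agrees with the earlier one, and \eqref{eq:X} gives
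\begin{equation}\label{eq:crude}
|\psi(\beta,\cdot)-\Lambda|\leq\beta\lambda/2,\qquad |I_\beta-I_0|\leq\beta\lambda/2 .
\end{equation}

Two configurations are neighbours if they differ at one vertex. Let $\Gamma(u)(\sigma)$ be the sum of $(u(\sigma')-u(\sigma))^2$ over the neighbours $\sigma'$ of $\sigma$. For a set $A$ of configurations, $\partial A$ consists of the elements of $A$ with a neighbour outside $A$. Let $W^\circ$ be $W$ with its diagonal set to zero, and put
$$v:=W^\circ s,\qquad \eta^2:=\max\{\Delta^{-1},N^{-1/3}\},\qquad R:=(N\eta^2+|v|^2)^{1/2}.$$
Then $\|W^\circ\|_{2\to2}\leq2\lambda$, $\sum_j(W^\circ_{ij})^2\leq1/\Delta$ and $|v_i|\leq2$. Recolouring vertex $i$ changes $Y$ by $\ip{s_i'-s_i}{v_i}$. Thus $\Gamma(Y)\leq C|v|^2$, and for bounded $(\beta,h)$ neighbours have comparable probabilities under $P_{\beta,h}$.

\begin{lemma}\label{lem:ref}
Fix $B$. For $0\leq\beta\leq B$ and $|h|\leq B$, the measure $P=P_{\beta,h}$ has the following properties.
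\begin{enumerate}
\item\label{it:lsi} $\Ent_P(u^2)\leq CP(\Gamma(u))$ for all $u$. Hence $\Var_P(u)\leq CP(\Gamma(u))$, and
\begin{equation}\label{eq:iso}
P(A)P(A^c)\leq CN\,P(\partial A)\quad\text{for all }A.
\end{equation}
\item\label{it:smooth} For each fixed $k$, the function $\nabla_h\psi-\nabla\Lambda$ of $(\sqrt\beta,h)$ is $o(1)$ in $C^k$.
\item\label{it:conc} $\sqrt N\,m$ and $R$ are sub-Gaussian about their means with constant $C$. Moreover $P(R^2)\leq CN\eta^2$, and $\log P(e^{t(Y-P(Y))})\leq Ct^2N\eta^2$ for $|t|\leq c$.
\item\label{it:var} If $h=0$ and $\Delta\leq N/2$, then $\Var_P(Y)\geq cN/\Delta$.
\end{enumerate}
\end{lemma}

The error in \eqref{eq:crude} is much larger than the barrier that we want to find. The next lemma uses smoothness and symmetry to control the shape of $I_\beta$ without computing its values.

\begin{lemma}\label{lem:shape}
Fix $B>1$ and $0<p_0\leq1/(2q)$, and let $K:=\{z\in\mcS:\min_ap_a\geq p_0\}$. For $0\leq\beta\leq B$ the following hold.
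\begin{enumerate}
\item\label{it:Ismooth} For each fixed $k$, the function $\nabla I_\beta(z)-\nabla I_0(z)$ of $(\sqrt\beta,z)$, with $z\in K$, is $o(1)$ in $C^k$. Also $\nabla I_\beta(0)=0$.
\item\label{it:taylor} For $|z|\leq1/(2q)$,
$$U_\beta(z)=U_\beta(0)+\frac{\alpha(\beta)}2|z|^2+\frac{q^2}6\sum_az_a^3+\big(\mathcal O(|z|)+o(1)\big)|z|^3,$$
where $\alpha(\beta)=\beta-q+o(1)$, and $\alpha'=1+o(1)$ on $[1,B]$.
\item\label{it:rotate} If $z$ is interior to $K$ and is not an axis point, then arbitrarily close to $z$ there are points $z'$ with $|z'|=|z|$ and $I_\beta(z')<I_\beta(z)$ for all $\beta\in[0,B]$.
\item\label{it:tie} If $z\in\mcS$ and $D(z)\leq|z|/2$, then $I_\beta(z)\geq I_\beta(|z|\omega)+c|z|^3$.
\end{enumerate}
\end{lemma}

Note that $\sum_a\omega_a^3=(q-2)/\sqrt{q(q-1)}>0$.

\subsection{Proof of Lemma \ref{lem:ref}}

Let $M:=W+\lambda\,\mathrm{Id}$, so that $0\preceq M\preceq2\lambda\,\mathrm{Id}$. As $|s_i|$ is constant, $e^{\beta Y}$ is proportional to the mean of $e^{\ip\varphi s}$, where $\varphi=\sqrt\beta M^{1/2}g$ and $g$ is standard Gaussian on $\V^N$. So $P$ is a mixture of the product measures $\mu_\varphi$ with fields $h+\varphi_i$. In this mixture, $g$ has density proportional to
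\begin{equation}\label{eq:gdensity}
\exp\Big(-\frac{|g|^2}2+\sum_i\Lambda(h+\varphi_i)\Big).
\end{equation}
The negative logarithm of this density has Hessian at least $1-2B\lambda\geq1/2$.

We begin with item \eqref{it:lsi}. Write
$$\Ent_P(u^2)=\E\,\Ent_{\mu_\varphi}(u^2)+\Ent(\mu_\varphi(u^2)),$$
where the outer mean and entropy refer to \eqref{eq:gdensity}. For any measure on $q$ points, Rothaus' lemma bounds $\Ent(u^2)$ by a constant times the squared oscillation of $u$. By tensorization, the first term is at most $CP(\Gamma(u))$. For the second, the Cauchy-Schwarz inequality at each site gives
$$\Big|\nabla_g\sqrt{\mu_\varphi(u^2)}\Big|^2\leq C\sum_i\frac{|\Cov_{\mu_\varphi}(u^2,s_i)|^2}{\mu_\varphi(u^2)}\leq C\mu_\varphi(\Gamma(u)),$$
and the Bakry-\'Emery criterion applies. These standard tools, and Herbst's argument below, can be found in \citet[Chapter 5]{BGL14}.

For item \eqref{it:smooth}, run the Langevin diffusion for \eqref{eq:gdensity} from $g=0$, with the same Brownian motion for all $(\beta,h)$. Then
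\begin{equation}\label{eq:langevin}
\varphi_t=\sqrt\beta\,n_t+\beta\int_0^te^{-(t-r)}M\,\nabla\Lambda(h+\varphi_r)\,dr .
\end{equation}
Here $\nabla\Lambda$ acts site by site, and $n_t$ is centred Gaussian with covariance at most $M$ and does not depend on $(\beta,h)$. For a finite horizon $T$ and a fixed $p\geq2$, put
$$\|u\|_p:=\sup_{t\leq T}\Big(\frac1N\sum_i\E|u_{t,i}|^p\Big)^{1/p}.$$
We have $\|n\|_p=o(1)$. Since $\|M\|_{\infty\to\infty}\leq3$, the Riesz-Thorin theorem gives $\|M\|_{p\to p}\leq3(2\lambda)^{2/p}=o(1)$. Hence $\|\varphi\|_p=o(1)$.

Let $\partial$ be a partial derivative of order $k\geq1$ in $(\sqrt\beta,h)$. Suppose that all lower derivatives of $\varphi$ are $o(1)$ in each of these norms. All derivatives of $\Lambda$ are bounded, so \eqref{eq:langevin} and H\"older's inequality yield
$$\|\partial\varphi\|_p\leq C\|n\|_p+C\|M\|_{p\to p}\big(\|\partial\varphi\|_p+1\big).$$
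The left side is finite by Gronwall's lemma, so it is $o(1)$, uniformly in $T$. By induction,
$$\frac1N\sum_i\E\,\nabla\Lambda(h+\varphi_{t,i})-\nabla\Lambda(h)$$
is $o(1)$ in $C^{k+1}$ for every fixed $k$, uniformly in $t$. As $t\to\infty$ it converges pointwise to $P(m)-\nabla\Lambda=\nabla_h\psi-\nabla\Lambda$. The Arzel\`a-Ascoli theorem gives item \eqref{it:smooth}.

We turn to item \eqref{it:conc}. Recolouring $j$ changes $R^2$ by $2\ip{(W^\circ v)_j}{s_j'-s_j}+\mathcal O(1/\Delta)$. Thus $\Gamma(R^2)\leq CR^2$ and $\Gamma(R)\leq C$. The coordinates of $\sqrt N\,m$ also have $\Gamma\leq C$. Since neighbours have comparable probabilities, item \eqref{it:lsi} implies
\begin{equation}\label{eq:herbst}
\Ent_P(e^{tu})\leq Ct^2P(\Gamma(u)e^{tu}).
\end{equation}
Herbst's argument gives the two sub-Gaussian bounds.

The Poincar\'e inequality gives $P(|v-P(v)|^2)\leq CN/\Delta$. Moreover $P(s_i)=P(\nabla\Lambda(h+\beta v_i))$ is within $BP(|v_i|)$ of $\nabla\Lambda(h)$, and the rows of $W^\circ$ sum to $1/N$. Hence
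$$|P(v)|\leq N^{-1/2}+2\lambda B\,P(|v|^2)^{1/2}.$$
Together these bounds give $P(|v|^2)\leq CN/\Delta$. So $P(R^2)\leq CN\eta^2$ and $\log P(e^{cR^2})\leq CN\eta^2$. By the entropy inequality,
$$P(R^2e^{tY})\leq C\Ent_P(e^{tY})+CN\eta^2P(e^{tY}).$$
Insert this in \eqref{eq:herbst} with $u=Y$. For $|t|\leq c$ the entropy term is absorbed, and Herbst's argument completes item \eqref{it:conc}.

Finally, let $h=0$. By \eqref{eq:langevin}, each $\varphi_i$ is bounded by $C$ with probability at least $1/2$. Given $\varphi$ the spins are independent, so
$$S:=P(|v|^2)\geq c\sum_{i,j}(W^\circ_{ij})^2\geq cN/\Delta .$$
Let $P_i$ denote conditional expectation given all spins but the $i$th, and put
$$Z:=\sum_i(Y-P_iY)=2Y-\sum_i\chi(v_i)+\text{const},\qquad \chi(a):=\ip{\nabla\Lambda(\beta a)}a .$$
Then $\Cov_P(Y,Z)=\sum_iP((Y-P_iY)^2)\geq cS$. Recolouring $j$ changes $\sum_i\chi(v_i)$ by
$$\Big\langle\sum_iW^\circ_{ij}\nabla\chi(v_i),\,s_j'-s_j\Big\rangle+\mathcal O(1/\Delta),$$
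and $|\nabla\chi(v_i)|\leq C|v_i|$. The Poincar\'e inequality gives $\Var_P(Z)\leq CS+CN/\Delta^2\leq CS$. By the Cauchy-Schwarz inequality, $\Var_P(Y)\geq cS$. \qed

\subsection{Proof of Lemma \ref{lem:shape}}

By \eqref{eq:crude}, for $z\in K$ the supremum defining $I_\beta(z)$ is attained in a fixed ball. The map $\nabla I_\beta$ is the inverse of $\nabla_h\psi(\beta,\cdot)$, so item \eqref{it:Ismooth} follows from Lemma \ref{lem:ref}\eqref{it:smooth} and the inverse function theorem. The function $I_\beta$ is invariant under permutations of the colours. Hence its gradient at $0$ vanishes and its Hessian at $0$ is a multiple of the identity. Since
$$I_0(z)=\frac q2|z|^2-\frac{q^2}6\sum_az_a^3+\mathcal O(|z|^4),$$
item \eqref{it:taylor} follows.

If $z$ is not an axis point, label the colours so that $p_1$ is largest and $p_2>p_3$. Follow the vector field
$$\mathsf r:=(p_2-p_3,\ p_3-p_1,\ p_1-p_2,\ 0,\dots,0).$$
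Its flow preserves $\V$ and $|z|$. At small positive times it remains in $\mcS$ and has $p_1>p_2>p_3>0$, so that
$$\mathcal V:=(p_1-p_2)(p_1-p_3)(p_2-p_3)>0.$$
The derivative of a sum $\sum_a\phi(p_a)$ along the flow equals $\mathcal V$ times the second divided difference of $\phi'$ at $p_1,p_2,p_3$. For $I_0$ it is therefore at most $-\mathcal V/2$.

The function $\Theta:=\ip{\nabla(I_\beta-I_0)}{\mathsf r}$ is antisymmetric in $p_1,p_2,p_3$ and is $o(1)$ in $C^3(K)$. Let $\mathsf d_{ab}u$ be the difference between $u$ and $u$ with coordinates $a,b$ exchanged, divided by $p_a-p_b$. As $K$ is convex and symmetric, $\mathsf d_{ab}$ is bounded from $C^{k+1}(K)$ to $C^k(K)$. Antisymmetry gives $\mathsf d_{12}\mathsf d_{23}\mathsf d_{12}\Theta=6\Theta/\mathcal V$. Thus $\Theta=o(1)\mathcal V$, and every $I_\beta$ decreases strictly along the flow. This proves item \eqref{it:rotate}.

Along the same flow, $\sum_az_a^3$ increases strictly and $I_0(z)+\frac1{12}\sum_az_a^3$ decreases strictly. On each sphere, the former is thus maximized and the latter minimized exactly at the axis points. Since $D(\omega)>1$, compactness of the unit sphere gives, for $D(z)\leq|z|/2$,
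$$I_0(z)-I_0(|z|\omega)\geq\frac1{12}\Big(|z|^3\sum_a\omega_a^3-\sum_az_a^3\Big)\geq c|z|^3 .$$
Replacing $I_0$ by $I_\beta$ changes the left side by $o(1)|z|^3$. This follows from item \eqref{it:Ismooth} and symmetry when $|z|\leq1/(2q)$, and from \eqref{eq:crude} otherwise. \qed

\section{The barrier that survives landscape modification}\label{sec:lower}

We compare each forbidden magnetization with an axis point that carries more entropy at the same energy. For $\beta\geq0$, Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\mP(m=z,\ X\geq Nx)\leq\exp\big(N[U_\beta(z)-\beta x]\big).
\end{equation}
We need a converse that loses only a polynomial factor. Define
$$\xi(\beta,t):=\frac{d}{d\beta}\psi(\beta,\beta t\omega)-\frac{t^2}2 .$$

\begin{lemma}\label{lem:converse}
Fix $B$. For $0\leq\beta\leq B$ and $t\geq0$ with $t\omega\in\mcS$,
$$\mP\big(X\geq N\xi(\beta,t)-5\big)\geq N^{-C}\exp\big(N[U_\beta(t\omega)-\beta\xi(\beta,t)]\big).$$
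\end{lemma}

\subsection{Proof of Lemma \ref{lem:converse}}

Put $L:=Y+Nt\ip\omega m$, so that $X\geq L-Nt^2/2$. We have $|L|\leq2N$, and one recolouring changes $L$ by at most $5$. Under $P=P_{\beta,\beta t\omega}$ its mean is $\bar L=N(\xi(\beta,t)+t^2/2)$.

By Markov's inequality, each of the events $A:=\{L\geq\bar L-1\}$ and $\{L\leq\bar L+1\}$ has probability at least $1/(5N)$. Hence either $\{|L-\bar L|\leq1\}$ or $A^c$ has probability at least $1/(10N)$. In the second case \eqref{eq:iso} gives $P(\partial A)\geq cN^{-3}$. In both cases $P(|L-\bar L|\leq5)\geq cN^{-3}$. Changing the measure back to $\mP$,
$$\mP(L\geq\bar L-5)\geq cN^{-3}\exp\big(N\psi(\beta,\beta t\omega)-\beta\bar L\big).$$
It remains to use $\psi(\beta,\beta t\omega)\geq\beta t^2-I_\beta(t\omega)$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

We may assume $\Delta\leq N^{1/3}$, as the bound is otherwise trivial. Let $t_1:=(0.9-1/q)^{1/2}$, so that $t_1\omega$ is interior to $\mcS$. Fix $B>q+1$ so large that
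\begin{equation}\label{eq:B}
t\mapsto U_B(t\omega)\text{ is non-decreasing on }[0,t_1],\qquad \xi(B,t_1)\geq t_1^2/2 .
\end{equation}
The first property is available by Lemma \ref{lem:shape}\eqref{it:Ismooth}. For the second, note that
$$\xi(B,t_1)=t_1\ip\omega{\nabla\Lambda(Bt_1\omega)}-t_1^2/2+o(1),$$
and that the inner product tends to $(1-1/q)^{1/2}>t_1$ as $B\to\infty$.

Let $\delta$ be a small constant. In this proof, only constants written $c_\delta$ depend on it. Fix $z\in\mcS$ with $\delta/\Delta\leq D(z)\leq2\delta/\Delta$. It suffices to prove, for every $x$, that
\begin{equation}\label{eq:goal}
\mP(m=z,\ X\geq Nx)\leq N^Ce^{-c_\delta N/\Delta^3}\,\mP(X\geq Nx).
\end{equation}
We have $|z|\geq\delta/(2\Delta)$ and $|z|^2\leq\max_ap_a-1/q\leq0.6-1/q$. The left side of \eqref{eq:goal} vanishes unless $x\leq(|z|^2+\lambda)/2$. So we may assume that $x':=x+5/N<\xi(B,t_1)$.

Call $(\beta,t)\in[0,B]\times[0,t_1]$ \emph{good} if $U_\beta(t\omega)\geq U_\beta(z)+c_\delta\Delta^{-3}$. By \eqref{eq:chernoff} and Lemma \ref{lem:converse}, inequality \eqref{eq:goal} holds if $x'=\xi(\beta,t)$ for a good pair. It also holds if $x'\leq\xi(0,t)$ for a good pair $(0,t)$. We show that one of these alternatives occurs.

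Suppose first that $|z|\geq4\delta/\Delta$. By Lemma \ref{lem:shape}\eqref{it:tie}, all pairs $(\beta,|z|)$ are good. By \eqref{eq:B}, so are the pairs $(B,t)$ with $t\geq|z|$. These form a path from $(0,|z|)$ to $(B,t_1)$, and the intermediate value theorem applies.

Now suppose that $|z|<4\delta/\Delta$, and put $\tau:=\sqrt\delta/\Delta$. Lemma \ref{lem:shape}\eqref{it:taylor} gives $c_1>0$ such that
$$U_\beta(\tau\omega)-U_\beta(0)\geq\frac{\alpha(\beta)}2\tau^2+c_1\tau^3,\qquad U_\beta(z)-U_\beta(0)\leq\frac{\alpha(\beta)}2|z|^2+C|z|^3 .$$
Define $\beta_1<\beta_2$, both close to $q$, by $\alpha(\beta_1)=-c_1\tau$ and $\alpha(\beta_2)=-c_1\tau/2$. Then
\begin{align*}
U_\beta(0)-U_\beta(z)&\geq|z|^2(c_1\tau/4-C|z|)&&\text{for }\beta\leq\beta_2,\\
U_\beta(\tau\omega)-U_\beta(z)&\geq c_1\tau^3/2-C|z|^3&&\text{for }\beta\geq\beta_1 .
\end{align*}
As $|z|\leq4\sqrt\delta\,\tau$, both right sides are at least $c_\delta\Delta^{-3}$ when $\delta$ is small. This gives two paths of good pairs. One runs from $(0,0)$ to $(\beta_2,0)$. The other runs from $(\beta_1,\tau)$ through $(B,\tau)$ to $(B,t_1)$.

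It remains to check that the images of these paths under $\xi$ leave no gap. We have $\nabla_h\psi(\beta,0)=0$ for all $\beta$, so Lemma \ref{lem:ref}\eqref{it:smooth} gives $\xi(\beta_1,\tau)\leq\xi(\beta_1,0)+C\tau^2$. On the other hand, Lemma \ref{lem:ref}\eqref{it:var} gives
$$\xi(\beta_2,0)-\xi(\beta_1,0)=\frac1N\int_{\beta_1}^{\beta_2}\Var_{P_{\beta,0}}(Y)\,d\beta\geq\frac{c\tau}\Delta=\frac{c\tau^2}{\sqrt\delta}.$$
For small $\delta$ we obtain $\xi(\beta_1,\tau)\leq\xi(\beta_2,0)$, as required. \qed

\subsection{Proof of Theorem \ref{thm:main}, items \eqref{it:lower} and \eqref{it:concave}}

By \eqref{eq:X}, Stirling's formula and the description of the mean-field maximizers, there is a constant $d>0$ with $\pi_*(D(m)>d)\geq3/4$. Hence $\pi^F(D(m)>d)\geq1/4$.

For $2/N\leq\ell\leq d/2$, let $A$ be the event that colour $1$ leads by more than $2\ell$. By symmetry, $1/(4q)\leq\pi^F(A)\leq1/3$. Every move out of $A$ enters $\{\ell\leq D(m)\leq2\ell\}$. The bottleneck bound \citep[Chapter 7]{LP17} gives
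\begin{equation}\label{eq:bottleneck}
\tmix(F)\geq\frac c{\pi^F(\ell\leq D(m)\leq2\ell)} .
\end{equation}

Item \eqref{it:lower} is trivial for $\Delta>N^{1/3}$. Otherwise take $\ell=\delta/\Delta$. As $F$ is non-decreasing, $\pi^F$ is a mixture of the measures $\mP(\,\cdot\mid\mcH\leq u)$. Theorem \ref{thm:gap} and \eqref{eq:bottleneck} prove item \eqref{it:lower}.

For item \eqref{it:concave}, write $e^{-F(\mcH)}=e^{NG(X/N)}$ with $G$ convex and non-decreasing. Let $e^{N\mathsf z}$ be the mean of this weight under $\mP$. By \eqref{eq:X} and Stirling's formula,
\begin{equation}\label{eq:Zlower}
\mathsf z\geq G(t^2/2-C\lambda)-I_0(t\omega)-o(1)\qquad\text{for }0\leq t\leq t_1,
\end{equation}
while
$$N^{-1}\log\pi^F(m=z)\leq G(|z|^2/2+\lambda)-I_0(z)-\mathsf z .$$
Fix a small constant $\ell$, and let $\ell\leq D(z)\leq2\ell$. If $|z|\geq4\ell$, apply \eqref{eq:Zlower} with $t^2/2-C\lambda=|z|^2/2+\lambda$. Lemma \ref{lem:shape}\eqref{it:tie} then gives $\pi^F(m=z)\leq e^{-cN}$.

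Otherwise $\ell/2\leq|z|<4\ell$. Apply \eqref{eq:Zlower} at $t=0$ and at $t=\sqrt\ell$, and use the convexity of $G$. This gives
$$N^{-1}\log\pi^F(m=z)\leq\frac{|z|^2}\ell I_0(\sqrt\ell\,\omega)-I_0(z)+o(1)\leq-|z|^2(c\sqrt\ell-C\ell)+o(1),$$
with $c,C$ independent of $\ell$. Again $\pi^F(m=z)$ is exponentially small. Sum over $z$ and use \eqref{eq:bottleneck}. \qed

\section{A landscape modification that attains the exponent}\label{sec:upper}

\subsection{Construction}

The plan is to choose the local inverse temperature so that the modified free energy is constant along each axis, from distance of order $\eta^2$ up to the ordered phase. Put
$$j(\beta,t):=\frac1t\frac d{dt}I_\beta(t\omega),\qquad j_0:=j(0,\cdot),$$
extended smoothly to $t=0$. The Hessian of $I_0$ on $\V$ is at least $2$, so $j_0\geq2$. The cubic term of $I_0$ gives $j_0'(0)<0$. Also $t^\circ$ is the largest solution of $j_0=\beta_*$, and $j_0'(t^\circ)>0$.

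Fix $\bar t>t^\circ$ with $\bar t\omega$ interior to $\mcS$, and let $B:=2+\max_{[0,\bar t]}j_0$. Choose $p_0$ in Lemma \ref{lem:shape} so small that the interior of $K$ contains $\bar t\omega$ and all $\nabla\Lambda(h)$ with $|h|\leq B$, and so that
\begin{equation}\label{eq:p0}
q^{-1}\log(qp_0)<-B-1 .
\end{equation}
The fields $\nabla I_\beta(z)$ with $z\in K$ are bounded, so Lemma \ref{lem:ref} applies to them as well.

For $z\in K$, let $y(\beta,z):=-\partial_\beta I_\beta(z)$. This is the mean of $Y/N$ under $P_{\beta,\nabla I_\beta(z)}$. Its derivative in $\beta$ is a Schur complement of the Hessian of $\psi$, so it lies between $0$ and $\Var(Y)/N$. Also $y(0,z)=\mathcal O(1/N)$. Lemmas \ref{lem:ref}\eqref{it:conc} and \ref{lem:shape}\eqref{it:Ismooth} give, for $1\leq\beta\leq B$,
\begin{equation}\label{eq:y}
0\leq\partial_\beta y\leq C\eta^2,\qquad|y|\leq C\eta^2,\qquad|\nabla_zy|=|\partial_\beta\nabla I_\beta|\leq o(1)|z| .
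\end{equation}

For $t\in[0,\bar t]$, the equation $b=j(b,t)$ has a unique solution $b(t)\in[1,B]$, and $b-j_0$ is $o(1)$ in $C^1$. Let $t_*=t^\circ+o(1)$ be the largest solution of $j(\beta_*,t)=\beta_*$ with $t\omega\in K$. Then $b(t_*)=\beta_*$. Put
$$x(t):=t^2/2+y(b(t),t\omega).$$
By \eqref{eq:y}, $x'(t)=(1+o(1))t+\mathcal O(\eta^2)$. So for a large constant $C_0$ and $t_0:=C_0\eta^2$, we have $x'(t)\geq t/2$ on $[t_0,t_*]$.

Define $\gamma(x(t)):=b(t)$ for $t\in[t_0,t_*]$, and extend $\gamma$ continuously by constants to $\R$. Let $G$ be the primitive of $\gamma$ with $G(x)=\beta_*x$ for $x\geq x(t_*)$. We claim that
\begin{equation}\label{eq:gamma}
1<\gamma<B,\qquad\gamma'\leq C,\qquad|\gamma'(x)|\leq\frac C{\eta^2+x_+},\qquad G(x)\geq\beta_*x\ \text{ for }x\geq-\lambda,
\end{equation}
where $\gamma'$ is read as $0$ at the two corners of $\gamma$. Indeed $\gamma'(x(t))=b'(t)/x'(t)$, where $b'$ is bounded and is negative for $t\leq c$. Also $\eta^2+x(t)_+\leq Ct$ on $[t_0,t_*]$. This gives the bounds on $\gamma'$. For the last claim, write
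$$G(x(t))-\beta_*x(t)=\int_t^{t_*}(\beta_*-b(r))\,x'(r)\,dr .$$
For $t$ in a fixed neighbourhood of $t^\circ$ the integrand is non-negative. For smaller $t$ the integral equals $\int_t^{t^\circ}(\beta_*-j_0(r))r\,dr+o(1)$. This is at least $c$, because $t^\circ$ is the unique mean-field maximizer on the axis. The remaining interval $[-\lambda,x(t_0)]$ has length $o(1)$.

We work with the unnormalized measure
$$w(\sigma):=\mP(\sigma)\,e^{NG(X(\sigma)/N)} .$$
Neighbours have comparable weights. For $z\in K$, the \emph{modified mean-field equation}
\begin{equation}\label{eq:mf}
\beta=\gamma\big(|z|^2/2+y(\beta,z)\big)
\end{equation}
has a unique solution $\beta(z)\in(1,B)$. This is because the difference of its two sides has slope at least $1/2$ in $\beta$, by \eqref{eq:y} and \eqref{eq:gamma}. The solution is Lipschitz in $z$. With $\beta=\beta(z)$, define
$$\bar x(z):=\frac{|z|^2}2+y(\beta,z),\qquad P^z:=P_{\beta,\nabla I_\beta(z)},\qquad\Phi(z):=G(\bar x(z))-\beta y(\beta,z)-I_\beta(z).$$
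Thus $-\Phi$ is the modified free energy. Differentiating and using \eqref{eq:mf},
\begin{equation}\label{eq:grad}
\nabla\Phi(z)=\beta(z)z-(\nabla I_\beta)(z)\big|_{\beta=\beta(z)} .
\end{equation}
Substituting \eqref{eq:X} and writing $x=X/N$, $\bar x=\bar x(z)$, we obtain the exact identity
\begin{equation}\label{eq:identity}
\frac1N\log\frac{w}{P^z}=\Phi(z)+\ip{\nabla\Phi(z)}{m-z}+\frac{\beta(z)}2|m-z|^2+\big[G(x)-G(\bar x)-\gamma(\bar x)(x-\bar x)\big].
\end{equation}

The upper bound rests on three lemmas. The first says that the modified free energy has no well deeper than $C\eta^6$.

\begin{lemma}\label{lem:flat}
We have $\max_K\Phi\leq U_{\beta_*}(t_*\omega)+C\eta^6$. There is a constant $\kappa>0$ such that, with $\widetilde\Phi:=\Phi-\kappa|\nabla\Phi|^2$, every $z_0\in K$ lies in the same connected component as $0$ of the set
$$\{z\in K:\ \widetilde\Phi(z)\geq\widetilde\Phi(z_0)-C\eta^6\}.$$
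\end{lemma}

The second locates a bottleneck set, however small its weight, within the family $(P^z)$.

\begin{lemma}\label{lem:locate}
If $A\neq\emptyset$ and $w(\partial A)\leq N^{-q-2}w(A)$, then there is $z\in K$ with $P^z(A)\geq c$ and $e^{N\widetilde\Phi(z)}\geq N^{-C}w(A)$.
\end{lemma}

The third allows us to move through the family.

\begin{lemma}\label{lem:move}
For every set $A$ and every $z\in K$,
$$P^z(A)P^z(A^c)\leq C/N+N^Cw(\partial A)\,e^{-N\widetilde\Phi(z)} .$$
\end{lemma}

\subsection{Proof of Lemma \ref{lem:flat}}

We first examine the axis, where $\nabla\Phi$ is parallel to $\omega$ by symmetry. By \eqref{eq:y}, the function $t^2/2+y(\beta,t\omega)$ increases in $t$ for fixed $\beta$. Hence $\beta(t\omega)$ equals $b(t_0)$ for $t\leq t_0$, equals $b(t)$ on $[t_0,t_*]$, and equals $\beta_*$ for $t\geq t_*$. By \eqref{eq:grad},
$$\frac d{dt}\Phi(t\omega)=\begin{cases}t\,[\,j(b(t_0),t_0)-j(b(t_0),t)\,]=\mathcal O(\eta^4),&0\leq t\leq t_0;\\0,&t_0\leq t\leq t_*;\\t\,[\,\beta_*-j(\beta_*,t)\,]<0,&t>t_* .\end{cases}$$
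Since $\Phi(t_*\omega)=U_{\beta_*}(t_*\omega)$, it follows that
\begin{equation}\label{eq:axis}
\Phi(t\omega)=U_{\beta_*}(t_*\omega)+\mathcal O(\eta^6),\qquad|\nabla\Phi(t\omega)|\leq C\eta^4\qquad\text{for }0\leq t\leq t_* .
\end{equation}

Next, we claim that
$$\Phi(z)=\max_{u\in\R}\ \min_{1\leq\beta\leq B}\big\{G(|z|^2/2+u)-\beta u-I_\beta(z)\big\}.$$
The maximum exists because $\gamma$ takes values in a compact subset of $(1,B)$. The function $I_\beta(z)$ is concave in $\beta$. So the first-order condition at a maximizer $u$ says that $\beta=\gamma(|z|^2/2+u)$ attains the inner minimum. This value of $\beta$ is interior, whence $u=y(\beta,z)$ and $\beta=\beta(z)$. The claim follows.

Combined with Lemma \ref{lem:shape}\eqref{it:rotate}, the claim shows that every local maximum of $\Phi$ in the interior of $K$ is an axis point. By the computation above, its norm is at most $t_*$.

Consider now the flow $\dot z=\nabla\Phi(z)$. On the face $p_a=p_0$ we have $(\nabla I_0)_a\leq q^{-1}\log(qp_0)$, so \eqref{eq:p0} and \eqref{eq:grad} give $(\nabla\Phi)_a>0$. The flow therefore preserves $K$ and has no fixed point on its boundary. In particular the maximum of $\Phi$ is interior, and \eqref{eq:axis} gives the first assertion.

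Differentiating \eqref{eq:mf} and \eqref{eq:grad}, we find that almost everywhere
$$\nabla^2\Phi=\beta\,\mathrm{Id}-\nabla^2I_\beta+\frac{\gamma'}{1-\gamma'\partial_\beta y}(z+\nabla_zy)^{\otimes2}\preceq C_1\,\mathrm{Id}.$$
Thus the flow expands distances at rate at most $C_1$. Comparing a trajectory with its time shifts gives
$$\frac d{dt}|\nabla\Phi|^2\leq2C_1|\nabla\Phi|^2=2C_1\frac d{dt}\Phi .$$
With $\kappa:=1/(2C_1)$, the function $\widetilde\Phi$ is non-decreasing along the flow.

Let $\mathcal C$ be the component of $z_0$ in the set in the statement, and let $z_1$ maximize $\Phi$ on the compact set $\mathcal C$. The flow preserves $\mathcal C$, so $z_1$ is an interior critical point. Therefore
$$\widetilde\Phi(z_1)=\Phi(z_1)\geq\Phi(z_0)\geq\widetilde\Phi(z_0),$$
and $\mathcal C$ contains a neighbourhood of $z_1$. So $z_1$ is a local maximum, and hence an axis point of norm at most $t_*$. By \eqref{eq:axis}, the segment from $z_1$ to $0$ lies in $\mathcal C$ if the constant in the statement is large enough. \qed

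\subsection{Proof of Lemma \ref{lem:locate}}

Consider the coordinates
$$\zeta:=\big(\sqrt N\,m,\ Y/(\eta\sqrt N),\ R\big)\in\V\times\R^2 .$$
One recolouring changes $\zeta$ by $o(1)$. Tile $\V\times\R^2$ by unit cubes, and identify a cube with its preimage under $\zeta$. At most $N^{q+1}$ cubes are occupied. Let $Q$ maximize $w(A\cap Q)$, and let $3Q$ and $5Q$ be its concentric dilates. Then
\begin{equation}\label{eq:cube}
w(A\cap Q)\geq N^{-q-1}w(A)\geq Nw(\partial A),\qquad w(A\cap5Q)\leq Cw(A\cap Q).
\end{equation}

Choose a configuration in $A\cap Q$, and let $m_0,y_0,x_0,R_0$ be its values of $m,Y/N,X/N,R$. Put
$$\rho:=|m_0|+\eta,\qquad\theta:=1+\frac{|y_0|}{\eta^2},\qquad r:=\frac{R_0^2}{N\eta^2}\geq1,$$
and let $\beta:=\gamma(x_0)$, $h:=\beta m_0$ and $P:=P_{\beta,h}$. With $x=X/N$,
$$\Psi:=\log\frac wP=N[G(x)-\beta x]+\frac{\beta N}2|m-m_0|^2+\text{const}.$$

On $5Q$ and its neighbours, $|x-x_0|\leq C\rho/\sqrt N=o(1)\rho^2$. For any real $x$ in this range we have $\rho^2\leq C(\eta^2+x_++|y_0|)$. Hence \eqref{eq:gamma} gives
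\begin{equation}\label{eq:curv}
|\gamma'(x)|\leq C\theta/\rho^2,\qquad|\gamma(x)-\beta|\leq C\theta/(\rho\sqrt N).
\end{equation}
On $5Q$ we also have $\Gamma(X)\leq C(N|m|^2+R^2)\leq CN\rho^2r$. It follows that $\Gamma(\Psi)\leq C\theta^2r$ on $5Q$. Each coordinate of $\zeta$ has $\Gamma\leq Cr$ there.

Let $\chi$ be a $C$-Lipschitz function of $\zeta$ with values in $[0,1]$, equal to one on $Q$ and to zero outside $3Q$. We apply Lemma \ref{lem:ref}\eqref{it:lsi} to $u:=\mathbf 1_A\,\chi\,e^{\Psi/2}$. The increments of $\Psi$ between neighbours are bounded, so \eqref{eq:cube} gives
$$P(\Gamma(u))\leq CNw(\partial A)+C\theta^2r\,w(A\cap5Q)\leq C\theta^2r\,w(A\cap Q)\leq C\theta^2r\,P(u^2).$$
By Jensen's inequality, $\Ent_P(u^2)\geq P(u^2)\log(1/P(u\neq0))$. Therefore
\begin{equation}\label{eq:mass}
P(A\cap3Q)\geq e^{-C\theta^2r}.
\end{equation}

We next show that $\theta$ and $r$ are bounded. Let $z:=P(m)=\nabla\Lambda(h)+o(1)$. Then $z\in K$ and $h=\nabla I_\beta(z)$, and $P(Y)/N=y(\beta,z)=\mathcal O(\eta^2)$. If $r$ exceeds a large constant, the concentration of $R$ gives $P(3Q)\leq2e^{-cN\eta^2r}$. If $r$ is bounded and $\theta$ exceeds a large constant, the concentration of $Y$ gives the same bound. But $|y_0|\leq\lambda$ and $N\eta^6\geq1$, so
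$$\theta^2=o(1)\,\eta^{-4}=o(1)\,N\eta^2 .$$
Both cases contradict \eqref{eq:mass}. Thus $\theta,r\leq C$ and $P(A\cap3Q)\geq c$. Using concentration once more,
$$|m_0-z|\leq C/\sqrt N,\qquad|y_0-y(\beta,z)|\leq C\eta/\sqrt N .$$

It remains to pass from $P$ to $P^z$. By the last display and \eqref{eq:curv}, $\beta$ solves \eqref{eq:mf} up to an error $C/(\rho\sqrt N)$. Writing $h(z)$ for the field of $P^z$ and using \eqref{eq:y}, we get
$$|\beta(z)-\beta|\leq\frac C{\rho\sqrt N},\qquad|h(z)-h|\leq\frac{C|z|}{\rho\sqrt N}\leq\frac C{\sqrt N}.$$
The density of $P^z$ with respect to $P$ is proportional to
$$\exp\big((\beta(z)-\beta)(Y-P(Y))+N\ip{h(z)-h}{m-z}\big).$$
This function is at least $c$ on $3Q$. By Lemma \ref{lem:ref}\eqref{it:conc}, its mean under $P$ is at most $C$. Hence $P^z(A)\geq c$.

Finally, \eqref{eq:grad} gives
$$\nabla\Phi(z)=(\beta(z)-\beta)z+\beta(z-m_0)+h-h(z)=\mathcal O(N^{-1/2}).$$
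On $Q$, both $|m-z|$ and $|x-\bar x(z)|$ are $\mathcal O(N^{-1/2})$. By \eqref{eq:identity} and $\gamma'\leq C$, we have $w\leq Ce^{N\widetilde\Phi(z)}P^z$ on $Q$. Together with \eqref{eq:cube}, this proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:move}}

Let $\rho:=|z|+\eta$. By Lemma \ref{lem:ref}\eqref{it:conc}, outside an event of $P^z$-probability at most $N^{-2}$,
$$|m-z|^2\leq\frac{C\log N}N,\qquad|x-\bar x(z)|\leq C\rho\sqrt{\frac{\log N}N}=o(1)\rho^2 .$$
As $\bar x(z)=|z|^2/2+\mathcal O(\eta^2)$, the bound \eqref{eq:gamma} gives $|\gamma'|\leq C/\rho^2$ between $x$ and $\bar x(z)$. So the bracket in \eqref{eq:identity} is at least $-C\log N/N$. The linear term is at least $-\kappa|\nabla\Phi(z)|^2-|m-z|^2/(4\kappa)$. Hence $w\geq N^{-C}e^{N\widetilde\Phi(z)}P^z$ outside the exceptional event, and
$$P^z(\partial A)\leq N^{-2}+N^Cw(\partial A)e^{-N\widetilde\Phi(z)} .$$
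Now apply \eqref{eq:iso}. \qed

\subsection{Proof of Theorem \ref{thm:main}, item \eqref{it:upper}}

Put $\varepsilon:=N^{-C_2}e^{-C_2N\eta^6}$ for a large constant $C_2$. Suppose that $A\neq\emptyset$ and $w(\partial A)\leq\varepsilon w(A)$. Let $z_0$ be the point given by Lemma \ref{lem:locate}, and let $\mathcal C$ be the connected set given by Lemma \ref{lem:flat}.

By Lemma \ref{lem:move}, $P^z(A)(1-P^z(A))\leq C/N$ for all $z\in\mathcal C$. The function $z\mapsto P^z(A)$ is continuous and is at least $c$ at $z_0$. It is therefore $1-\mathcal O(1/N)$ throughout $\mathcal C$. In particular $P^0(A)>1/2$.

This conclusion cannot hold for both a set and its complement. So for every nontrivial $A$,
$$w(\partial A)+w(\partial(A^c))\geq\varepsilon\min\{w(A),w(A^c)\}.$$
Let $Z_w$ be the total mass of $w$, and let $\pi_w:=w/Z_w$. The MH chain for $\pi_w$ jumps to each neighbour at rate at least $c/N$, so its conductance is at least $c\varepsilon/N$. By Cheeger's inequality \citep[Chapter 13]{LP17}, its spectral gap is at least $c\varepsilon^2/N^2$.

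We now correct the stationary law. Let $Z_*:=\mP(e^{\beta_*X})$. The inequality $|m|^2\geq2t_*\ip\omega m-t_*^2$ and the definition of $I_{\beta_*}$ give $Z_*\geq e^{NU_{\beta_*}(t_*\omega)}$. Apply Lemma \ref{lem:locate} to the whole state space, whose boundary is empty. With Lemma \ref{lem:flat} this yields
$$Z_w\leq N^Ce^{N\max_K\Phi}\leq N^Ce^{CN\eta^6}Z_* .$$
By the last inequality in \eqref{eq:gamma}, it follows that $\pi_*\leq N^Ce^{CN\eta^6}\pi_w$ pointwise. Define $F$ by
$$e^{-F(u)}:=\Big(1-\frac1N\Big)\frac{e^{N\beta_*x}}{Z_*}+\frac1N\,\frac{e^{NG(x)}}{Z_w},\qquad x=-\frac uN-\frac1{2q}.$$
Then $F$ is strictly increasing, and it is affine with slope $\beta_*$ where $x\geq x(t_*)$. Also $\pi^F=(1-1/N)\pi_*+\pi_w/N$. Hence $\|\pi^F-\pi_*\|_{TV}\leq1/N$ and
$$N^{-1}\pi_w\leq\pi^F\leq N^Ce^{CN\eta^6}\pi_w .$$

Comparing variances and Metropolis Dirichlet forms, the chain for $\pi^F$ has spectral gap at least $N^{-C}e^{-CN\eta^6}$. Since $\min\pi^F\geq e^{-CN}$, the standard bound \citep[Chapter 20]{LP17} gives $\tmix(F)\leq N^Ce^{CN\eta^6}$. As $N\eta^6=\max\{N/\Delta^3,1\}$, the proof is complete. \qed

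\end{document}
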